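\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short proof of the asymptotic normality of\\
randomly truncated stochastic algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lelong's central limit theorem for the Robbins--Monro
procedure truncated on expanding compact sets. The rescaled error is compared
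with one auxiliary sequence, whose recursion is never truncated and contracts on
every path. A single scalar inequality then shows that the two sequences merge,
that the auxiliary one is bounded in $L^2$, and that its law tends to the
Gaussian limit. No martingale central limit theorem is used, and the almost sure
convergence of the algorithm is proved along the way. Two of the original
hypotheses turn out to be unnecessary.

\noindent\textbf{Key words:} stochastic approximation, central limit theorem,
expanding truncations, characteristic functions.
\end{abstract}

\section{Introduction}

Stochastic algorithms locate a zero $x^\star$ of a function $u$ whose values can
only be observed with noise. The basic one, due to \citet{RM}, is
\begin{equation}\label{eq:rm}
  X_{n+1}=X_n-\gamma_{n+1}\bigl(u(X_n)+\delta M_{n+1}\bigr),
\end{equation}
with gains $\gamma_n$ and observation errors $\delta M_n$. It may diverge when
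$u$ grows faster than linearly. The remedy of \citet{CZ} is to restart the
algorithm whenever it leaves a compact set, and to enlarge that set at each
restart.

The asymptotic normality of \eqref{eq:rm} goes back to \citet{Chung},
\citet{Sacks} and \citet{Fabian}. Fabian's proof, based on characteristic
functions, is the most elementary one we know; \citet{Renlund} gives a detailed
adaptation in dimension one. More recently, \citet{Zhang} worked under a
Lindeberg condition, and \citet{Haque} obtained Wasserstein rates under global
assumptions. For the truncated algorithm, a central limit theorem appears in
\citet{Chen}. \citet{Lelong13} proved one that requires differentiability of $u$
only at $x^\star$, and moment bounds on the noise only near $x^\star$.
\citet{Fort} covered Markovian noise and multiple targets for twice
differentiable $u$.

Our purpose is to simplify the proof of Lelong's theorem, with no loss of
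generality. The argument has three steps. First, the Lyapunov function
$|x-x^\star|^2$, capped at a constant level, gives almost sure convergence from
the local hypotheses alone. Second, we modify the coefficients of the recursion
for the rescaled error so that it always contracts. Almost every path sees only
finitely many modifications, and a contraction forgets them. Third, the limiting
Gaussian law is almost invariant under one step of the modified recursion, so
its distance to the law of the iterates contracts too. Beyond elementary facts
on integration and convergence, we use only the convergence of $L^2$-bounded
martingales and L\'evy's continuity theorem.

Section~\ref{sec:clt} describes the algorithm and states the result, as
Theorems~\ref{thm:slow} and~\ref{thm:fast} according to the decay of the gains.
In Section~\ref{sec:discussion} we compare our proof with the earlier ones and
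say what it borrows from them. The proof is in Section~\ref{sec:proofs}.

\section{The CLT for randomly truncated algorithms}\label{sec:clt}

Let $u\colon\R^d\to\R^d$ be continuous, and let $(K_j)_{j\ge0}$ be compact sets
with $K_j\subset\operatorname{int}(K_{j+1})$ and $\bigcup_jK_j=\R^d$. Their
interiors form an increasing open cover, so every bounded set lies in some
$K_j$. The gains are
\[
  \gamma_n=\frac{\gamma}{(n+1)^\alpha},\qquad \gamma>0,\quad \tfrac12<\alpha\le1,
\]
so that $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. The noise
$(\delta M_n)_{n\ge1}$ is adapted to a filtration $(\cf_n)_{n\ge0}$ and
satisfies $\E(\delta M_{n+1}\mid\cf_n)=0$. Starting from $X_0\in\R^d$ and
$\sigma_0=0$, the algorithm computes
\begin{equation}\label{eq:algo}
\begin{aligned}
  X_{n+\frac12}&=X_n-\gamma_{n+1}\bigl(u(X_n)+\delta M_{n+1}\bigr),\\
  (X_{n+1},\sigma_{n+1})&=
  \begin{cases}
    (X_{n+\frac12},\,\sigma_n)&\text{if }X_{n+\frac12}\in K_{\sigma_n},\\
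    (X_0,\,\sigma_n+1)&\text{otherwise.}
  \end{cases}
\end{aligned}
\end{equation}
In the second case we say that a truncation occurs at time $n$.

\begin{rem}
The restart point plays no role in the proof. After a truncation at time $n$,
$X_{n+1}$ could be any $\cf_{n+1}$-measurable random vector.
\end{rem}

\subsection{Hypotheses}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
a prime for transposition. Here are the hypotheses of \citet{Lelong13}, with
their original labels.

\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item
  \begin{enumerate}[label=\textit{\roman*.}]
  \item There is a zero $x^\star$ of $u$ such that $(x-x^\star)\cdot u(x)>0$
    whenever $x\ne x^\star$.
  \item We have $u(x)=\bigl(A+y(x-x^\star)\bigr)(x-x^\star)$, where $A$ is
    symmetric positive definite and $y\colon\R^d\to\R^{d\times d}$ tends to $0$
    at $0$.
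  \end{enumerate}
\item $\sum_n\gamma_{n+1}\delta M_{n+1}\ind{|X_n-x^\star|\le q}$ is almost
  surely convergent for each $q>0$.
\item For some $\rho>0$, $\eta>0$ and some symmetric positive definite matrix
  $\Sigma$,
  \begin{enumerate}[label=\textit{\roman*.}]
  \item $\kappa=\sup_n\E\bigl(|\delta M_{n+1}|^{2+\rho}
    \ind{|X_n-x^\star|\le\eta}\bigr)<\infty$;
  \item $\E(\delta M_{n+1}\delta M_{n+1}'\mid\cf_n)\,
    \ind{|X_n-x^\star|\le\eta}\to\Sigma$ in probability.
  \end{enumerate}
\item $\inf_j d(x^\star,\partial K_j)>0$.
\end{enumerate}

\begin{rem}
We shall use neither (A2) nor (A4). The role of (A2) in \citet{Lelong13} is to
give access to Theorem~2 of \citet{Lelong08}: under (A1-i) and (A2), almost
surely $X_n\to x^\star$ and the truncations stop. But (A3-ii) already implies
$\P(|X_n-x^\star|\le\eta)\to1$, and we show that this suffices. In applications
one usually verifies (A3-ii) by first proving convergence, and (A2) remains
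useful for that purpose.
\end{rem}

\subsection{Main results}

The rescaled error is
\[
  \Delta_n=\frac{X_n-x^\star}{\sqrt{\gamma_n}}.
\]
The following statements are Theorems~2.1 and~2.2 of \citet{Lelong13}, with (A2)
and (A4) removed.

\paragraph{The case $1/2<\alpha<1$}

\begin{thm}\label{thm:slow}
Under \textup{(A1)} and \textup{(A3)}, $\Delta_n\to\cn(0,V)$ in distribution,
where
\[
  V=\int_0^\infty e^{-Ar}\,\Sigma\,e^{-Ar}\,dr.
\]
\end{thm}

\paragraph{The case $\alpha=1$}

\begin{thm}\label{thm:fast}
Suppose that \textup{(A1)} and \textup{(A3)} hold and that $\gamma A-\frac12I$
is positive definite. Then $\Delta_n\to\cn(0,V)$ in distribution, where
\[
  V=\gamma\int_0^\infty e^{(I/2-\gamma A)r}\,\Sigma\,e^{(I/2-\gamma A)r}\,dr.
\]
\end{thm}

\subsection{Discussion of the earlier proofs}\label{sec:discussion}

After quoting almost sure convergence, \citet{Lelong13} bounds $\Delta_n$ in
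$L^2$ on events of large probability. This requires an estimate of the
probability of a truncation, which is where (A4) enters. He then unrolls the
recursion into sums weighted by matrix exponentials, controls the remainders by
two propositions on such sums, and applies the central limit theorem for
martingale arrays. \citet{Fort} and \citet{Zhang} also reduce the problem to a
martingale array. None of these steps occurs below.

The closest argument is that of \citet{Fabian}, which could be combined with the
convergence theorem of \citet{Lelong08}. From Fabian we take the idea of
expanding the characteristic function over one step, bounding the error by a
multiple of $|t|$, and concluding with Chung's lemma. As written out by
\citet[Theorem~1]{Renlund}, for bounded and almost surely convergent conditional
variances, that proof has four further stages:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
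\item Egorov's theorem makes the random coefficients converge uniformly outside
  a small event, which must be removed afterwards;
\item the resulting process is compared in $L^1$ with a second one, which has
  constant coefficients;
\item the characteristic functions of the second process are compared with an
  auxiliary, recursively defined sequence of functions;
\item the limit of these functions is identified through a third process, driven
  by Gaussian noise, and the recursion for its variance.
\end{enumerate}
We replace the Egorov thresholds of (a) by one fixed threshold, so there is no
exceptional event. The same construction disposes of the truncations. Stage (b)
becomes one application of the Cauchy--Schwarz inequality. Stages (c) and (d)
disappear because we compare directly with the limit law, as is done for sums of
independent variables by the method of Fourier distances \citep[see][]{GJT}.

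Our proof of almost sure convergence is a case of the almost supermartingale
argument of \citet{RS}. Localizing a Lyapunov function to a level set is
classical \citep[see][]{Kushner}, and the remark that bounded values of
$X_{n+1/2}$ cause only finitely many truncations is in \citet{Lelong08}. The cap
saves the main work of that paper, which is to show beforehand that the iterates
are bounded. Finally, the explicit choice of $y$ made below is the one used by
\citet{Zhang}.

\section{Proofs of Theorems \ref{thm:slow} and \ref{thm:fast}}\label{sec:proofs}

We deduce both theorems at once from three lemmas, which are then proved in
Section~\ref{sec:lemma-proofs}.

\subsection{Three lemmas}

By translation we take $x^\star=0$, and by H\"older's inequality we may take
$\rho\le1$. To make $y$ measurable we choose $y(x)=(u(x)-Ax)x'/|x|^2$ and
$y(0)=0$, which satisfies (A1-ii). Set
\[
  \chi_n=\ind{|X_n|\le\eta},\qquad
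  \xi_{n+1}=\chi_n\,\delta M_{n+1},\qquad
  \Sigma_n=\E(\xi_{n+1}\xi_{n+1}'\mid\cf_n).
\]
The $\xi_n$ are martingale increments bounded in $L^{2+\rho}$. By Jensen's
inequality the $\Sigma_n$ are bounded in $L^{1+\rho/2}$, so the convergence in
(A3-ii) holds in $L^1$. Since $\Sigma_n=0$ on $\{\chi_n=0\}$,
\begin{equation}\label{eq:L1}
  \|\Sigma\|\,\P(\chi_n=0)\le\E\|\Sigma_n-\Sigma\|\longrightarrow0.
\end{equation}

\begin{lemma}\label{lem:as}
Almost surely, $X_n\to0$ and there are finitely many truncations.
\end{lemma}

Let $Q=A$ if $\alpha<1$ and $Q=A-\frac1{2\gamma}I$ if $\alpha=1$. This matrix is
symmetric positive definite; call its smallest eigenvalue $2\lambda$. In both
theorems $V=\int_0^\infty e^{-Qr}\Sigma e^{-Qr}dr$, after a change of variable
when $\alpha=1$. Integrating the derivative of the integrand gives
\begin{equation}\label{eq:lyap}
  QV+VQ=\Sigma.
\end{equation}
Put $\theta_n=\sqrt{\gamma_n/\gamma_{n+1}}$. If no truncation occurs at time
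$n$, then \eqref{eq:algo} reads
\begin{equation}\label{eq:delta}
  \Delta_{n+1}=(I-\gamma_{n+1}B_n)\Delta_n-\sqrt{\gamma_{n+1}}\,\delta M_{n+1},
  \qquad
  B_n=\theta_n\bigl(A+y(X_n)\bigr)-\frac{\theta_n-1}{\gamma_{n+1}}I.
\end{equation}
Let $Q_n=B_n$ if $\|B_n-Q\|\le\lambda$, and $Q_n=Q$ otherwise. Our auxiliary
sequence is the adapted sequence defined by $Z_0=0$ and
\begin{equation}\label{eq:Z}
  Z_{n+1}=(I-\gamma_{n+1}Q_n)Z_n-\sqrt{\gamma_{n+1}}\,\xi_{n+1}.
\end{equation}

\begin{lemma}\label{lem:merge}
Almost surely, $\Delta_n-Z_n\to0$. Moreover, $(Z_n)_n$ is bounded in $L^2$ and
$\E|(Q_n-Q)Z_n|\to0$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
$Z_n\to\cn(0,V)$ in distribution.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:slow} and \ref{thm:fast}]
Write $\Delta_n=Z_n+(\Delta_n-Z_n)$ and apply Lemmas~\ref{lem:merge}
and~\ref{lem:gauss} with Slutsky's lemma.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemma-proofs}

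\subsubsection{Proof of Lemma \ref{lem:as}}

We first check that $S=\sum_n\gamma_{n+1}\chi_n$ is almost surely infinite. For
each integer $m$ we have $\sum_n\gamma_{n+1}\P(\chi_n=1,\,S\le m)\le m$, and
these probabilities tend to $\P(S\le m)$ by \eqref{eq:L1}. As
$\sum_n\gamma_n=\infty$, it follows that $\P(S\le m)=0$.

Next, set
\[
  w_n=\gamma_{n+1}\bigl(\chi_nu(X_n)+\xi_{n+1}\bigr),\qquad
  e_n=|w_n|^2-2\gamma_{n+1}X_n\cdot\xi_{n+1}.
\]
We have $\sum_n\E|w_n|^2<\infty$, because $u$ is bounded on $\{|x|\le\eta\}$.
The partial sums of $\sum_n\gamma_{n+1}X_n\cdot\xi_{n+1}$ form an $L^2$-bounded
martingale, because $|X_n\cdot\xi_{n+1}|\le\eta|\xi_{n+1}|$. So, almost surely,
$S=\infty$, $w_n\to0$ and $\sum_ne_n$ converges. Fix such a path.

At the times when $\chi_n=1$, the points $X_{n+1/2}=X_n-w_n$ are bounded, so
they lie in one set $K_J$. A truncation at such a time requires $\sigma_n<J$ and
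increases $\sigma_n$, so it happens at most $J$ times. Hence
$v_n=\min(|X_n|^2,\eta^2)$ satisfies, for all large $n$,
\begin{equation}\label{eq:cap}
  v_{n+1}\le v_n-2\gamma_{n+1}\chi_n\,X_n\cdot u(X_n)+e_n.
\end{equation}
Indeed, the right-hand side equals $|X_{n+1}|^2$ if $\chi_n=1$, and $\eta^2$ if
$\chi_n=0$.

By \eqref{eq:cap} and (A1-i), the bounded sequence $v_n-\sum_{k<n}e_k$ is
eventually nonincreasing. Thus $v_n$ has a limit $v$, and summing \eqref{eq:cap}
gives $\sum_n\gamma_{n+1}\chi_nX_n\cdot u(X_n)<\infty$. If $v>0$, then
$x\cdot u(x)$ has a positive minimum on $\{v/2\le|x|^2\le\eta^2\}$, which forces
$S<\infty$. Therefore $v=0$, that is, $X_n\to0$. In particular $\chi_n=1$ for
all large $n$, so the truncations stop.\qed

\subsubsection{Proof of Lemma \ref{lem:merge}}

As soon as $\gamma_{n+1}\|Q\|\le1$ we have, on every path,
\begin{equation}\label{eq:contract}
  \|I-\gamma_{n+1}Q\|=1-2\lambda\gamma_{n+1},
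  \qquad\text{hence}\qquad
  \|I-\gamma_{n+1}Q_n\|\le1-\lambda\gamma_{n+1}.
\end{equation}
Since $\theta_n-1\sim\alpha/(2n)$, the ratio $(\theta_n-1)/\gamma_{n+1}$ tends
to $0$ if $\alpha<1$ and to $1/(2\gamma)$ if $\alpha=1$. By Lemma~\ref{lem:as},
$B_n\to Q$ almost surely. So on almost every path, for all large $n$, we have
$Q_n=B_n$, $\xi_{n+1}=\delta M_{n+1}$ and no truncation. Subtracting
\eqref{eq:Z} from \eqref{eq:delta} then gives
\[
  |\Delta_{n+1}-Z_{n+1}|\le(1-\lambda\gamma_{n+1})\,|\Delta_n-Z_n|,
\]
and $\Delta_n-Z_n\to0$ by Proposition~\ref{prop:chung}.

The $Q_n$ are bounded, so each $Z_n$ is in $L^2$. The two terms on the right of
\eqref{eq:Z} are orthogonal in $L^2$, the first being $\cf_n$-measurable. Hence,
for large $n$,
\[
  \E|Z_{n+1}|^2\le(1-\lambda\gamma_{n+1})\,\E|Z_n|^2+\gamma_{n+1}\E|\xi_{n+1}|^2,
\]
and $\sup_n\E|Z_n|^2<\infty$ by Proposition~\ref{prop:chung}. Finally,
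$\E\|Q_n-Q\|^2\to0$ by bounded convergence, so $\E|(Q_n-Q)Z_n|\to0$ by the
Cauchy--Schwarz inequality.\qed

\subsubsection{Proof of Lemma \ref{lem:gauss}}

Let $\varphi_n(t)=\E e^{it\cdot Z_n}$ and $\varphi(t)=e^{-t'Vt/2}$. Fix $R>0$
and set
\[
  D_n=\sup_{0<|t|\le R}\frac{|\varphi_n(t)-\varphi(t)|}{|t|}.
\]
This is finite, since both laws have a first moment. By L\'evy's theorem it
suffices to prove that $D_n\to0$. For $|t|\le R$, write $h=\gamma_{n+1}$ and
$s=(I-hQ)t$. The terms $o(h)$ below are uniform in $t$ as $n\to\infty$.

By \eqref{eq:Z},
\[
  t\cdot Z_{n+1}=s\cdot Z_n-\sqrt h\;t\cdot\xi_{n+1}-h\,t\cdot(Q_n-Q)Z_n.
\]
Dropping the last term changes $\varphi_{n+1}(t)$ by at most
$h|t|\,\E|(Q_n-Q)Z_n|$, which is $|t|\,o(h)$ by Lemma~\ref{lem:merge}. For the
middle term, the bound
$|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^{2+\rho}$ and \eqref{eq:L1} give
\[
  \E\Bigl|\E\bigl(e^{-i\sqrt h\,t\cdot\xi_{n+1}}\bigm|\cf_n\bigr)
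     -\bigl(1-\tfrac h2\,t'\Sigma t\bigr)\Bigr|
  \le\tfrac h2|t|^2\,\E\|\Sigma_n-\Sigma\|+\kappa\,h^{1+\rho/2}|t|^{2+\rho}
  =|t|\,o(h).
\]
Since $e^{is\cdot Z_n}$ is $\cf_n$-measurable and has modulus one, we obtain
\begin{equation}\label{eq:step}
  \varphi_{n+1}(t)=\bigl(1-\tfrac h2\,t'\Sigma t\bigr)\varphi_n(s)+|t|\,o(h).
\end{equation}
The function $\varphi$ satisfies the same relation. Indeed, \eqref{eq:lyap}
gives $s'Vs=t'Vt-h\,t'\Sigma t+h^2\,t'QVQt$, so
\begin{equation}\label{eq:gauss}
  \varphi(t)=\exp\bigl(-\tfrac h2\,t'\Sigma t+\tfrac{h^2}2\,t'QVQt\bigr)\varphi(s)
  =\bigl(1-\tfrac h2\,t'\Sigma t\bigr)\varphi(s)+|t|\,o(h).
\end{equation}
For large $n$ and all $|t|\le R$, we have $0\le1-\frac h2t'\Sigma t\le1$ and, by
\eqref{eq:contract}, $|s|\le(1-\lambda h)|t|\le R$. In particular
$|\varphi_n(s)-\varphi(s)|\le(1-\lambda h)|t|D_n$. Subtracting \eqref{eq:gauss}
from \eqref{eq:step} and dividing by $|t|$ yields
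\[
  D_{n+1}\le(1-\lambda\gamma_{n+1})D_n+o(\gamma_{n+1}).
\]
Hence $D_n\to0$ by Proposition~\ref{prop:chung}.\qed

\section{Conclusion}

We have derived the central limit theorem for randomly truncated algorithms from
(A1) and (A3), with the usual condition on $\gamma$ when $\alpha=1$. One
argument covers every dimension and the whole range $1/2<\alpha\le1$, and it
never unrolls the recursion. The truncations enter only through the fact that
they eventually stop. This is why neither their probability nor the position of
$x^\star$ relative to the sets $K_j$ has to be controlled.

\appendix
\section{An elementary result}

The following is a form of the lemma of \citet{Chung}.

\begin{prop}\label{prop:chung}
Let $\lambda>0$, and let $(a_n)_n$ and $(b_n)_n$ be sequences of nonnegative
real numbers, with $(b_n)_n$ bounded. If
$a_{n+1}\le(1-\lambda\gamma_{n+1})a_n+\gamma_{n+1}b_n$ for all large $n$, then
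$\limsup_na_n\le\lambda^{-1}\limsup_nb_n$.
\end{prop}

\begin{proof}
Let $c>\lambda^{-1}\limsup_nb_n$. For large $n$ we have $b_n\le\lambda c$ and
$\lambda\gamma_{n+1}\le1$, so
\[
  (a_{n+1}-c)^+\le(1-\lambda\gamma_{n+1})(a_n-c)^+
  \le e^{-\lambda\gamma_{n+1}}(a_n-c)^+.
\]
Since $\sum_n\gamma_n=\infty$, it follows that $(a_n-c)^+\to0$.
\end{proof}

\end{document}
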